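\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sym}{\mathbb S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\sU}{\mathscr U}
\newcommand{\sV}{\mathscr V}
\newcommand{\sD}{\mathscr D}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\e}{\varepsilon}
\newcommand{\Th}{\Theta}
\DeclareMathOperator{\Ker}{Ker}
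\DeclareMathOperator{\Ran}{Im}
\DeclareMathOperator{\tr}{tr}

\title{A Direct Proof of the Equivalence of Open-Loop and Generalized
Closed-Loop Solvability for Homogeneous Stochastic Linear-Quadratic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a homogeneous stochastic linear-quadratic (LQ) problem on a finite
horizon, with deterministic coefficients and possibly indefinite weights. A
recent theorem of Mei says that if an optimal control exists for every initial
pair, then a single linear feedback generates all the optimal controls of least
norm. The gain need not be square integrable, but it is locally so on each of at
most countably many intervals. On these the value matrix solves the Riccati
equation, and its jumps annihilate the optimal states. We give a short,
self-contained proof of the whole theorem under the same assumptions. Earlier
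arguments solve a family of regularized Riccati equations and pass to a singular
limit. We observe instead that the least-norm optimal controls are time
consistent, so that the gain at time $t$ is the initial value, in an averaged
sense, of the least-norm optimal control started at $t$. The feedback identity
then follows from Lebesgue's differentiation theorem. No regularization and no
existence theorem for Riccati equations is used.
\end{abstract}

\noindent{\bf Keywords:} Linear-quadratic control, generalized closed-loop
solvability, least-norm optimal control, time consistency, Riccati equation.

\medskip
\noindent{\bf AMS Mathematics Subject Classification.} 49N10, 49N35, 93E20.

\section{Introduction}

Since Kalman \cite{Kalman} and Wonham \cite{Wonham}, the usual way to put an
optimal LQ control in feedback form has been to solve a Riccati equation first.
Chen, Li and Zhou \cite{CLZ} carried this method to stochastic problems with
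indefinite weights, and Ait Rami, Moore and Zhou \cite{AMZ} allowed the
effective control weight to be singular. The exact reach of the method was
determined by Sun and Yong \cite{SY} and Sun, Li and Yong \cite{SLY}. A
square-integrable optimal gain exists precisely when the Riccati equation has a
regular solution, and this can fail although every initial pair has an optimal
control.

Two works recover a feedback law in that situation by admitting gains outside
$L^2$. Wang, Sun and Yong \cite{WSY} introduced weak closed-loop solvability and
showed it to be equivalent to open-loop solvability, with non-homogeneous terms
allowed. In the arXiv version of their paper dated December 2026, the gain is
only required to be measurable and to produce a square-integrable control. Mei
\cite[Theorem 3.6]{Mei} proved the equivalence for homogeneous problems with the
closely related notion of generalized closed-loop solvability. His theorem also
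describes the singularities of the gain, the Riccati equation between them, and
the jumps of the value function. For bounded random coefficients, Zhang, Yang
and Meng \cite{ZYM} have since described the value by a Riccati equation with a
compensating measure.

The arguments of \cite{WSY} and \cite{Mei} follow a common plan. One adds
$\delta\,\E\int|u|^2dt$ to the cost and invokes the theorem of \cite{SLY} that
uniform convexity yields a strongly regular solution $P^\delta$ of the Riccati
equation. One then proves that the regularized optimal controls converge
strongly as $\delta\downarrow0$, and finally that the regularized gains
converge. In \cite{Mei} the last step uses almost everywhere differentiability
of the value function, a range condition, a first-order expansion of $P^\delta$
in $\delta$, and a limit formula for inverses of perturbed singular matrices.
The next example, which repeats one from \cite{Mei} on consecutive intervals,
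suggests a shorter route.

\begin{example}\label{ex}
Let $0=a_1<a_2<\cdots\uparrow1$, and put $\rho(t)=a_{k+1}-t$ on
$[a_k,a_{k+1})$. Consider the scalar problem
\[
dX=u\,dt,\quad X(s)=x,\qquad
J(s,x;u)=\E\int_s^1|\rho(t)u(t)+X(t)|^2dt .
\]
For $s\in[a_k,a_{k+1})$ exactly one control has cost zero. It equals
$-x/\rho(s)$ until time $a_{k+1}$, when the state reaches $0$, and it vanishes
afterwards. The optimal gain $\Th=-1/\rho$ has infinitely many singularities.
Yet it is easy to find: $\Th(s)x$ is the initial value of the optimal control
at $(s,x)$.
\end{example}

This raises a question: {\bf can the gain always be read off from the initial
values of the open-loop optimal controls?} It can, if we select the controls of
least norm and interpret the initial value as a limit of averages. For an
open-loop solvable homogeneous problem with deterministic coefficients, let
$U_t(\cdot)x$ be the least-norm optimal control at $(t,x)$. Then the gain is
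\begin{equation}\label{formula}
\Th^*(t)=\lim_{h\downarrow0}\frac1h\,\E\int_t^{t+h}U_t(r)\,dr
\qquad\text{for a.e. }t .
\end{equation}
The reason is that a least-norm optimal control $u$ with state $X$ coincides
after time $t$ with $U_t(\cdot)X(t)$. Averaging over $[t,t+h]$, conditioning on
the past and letting $h\downarrow0$ gives $u(t)=\Th^*(t)X(t)$. None of the steps
in the plan above is needed. The Riccati equation and the range condition are
obtained afterwards, from a linear differential equation.

The theorem proved here is Mei's, and our contribution is the proof. Several of
its ideas have earlier sources. Formula \eqref{formula} is a stochastic analogue
of the Lebesgue extension by which G.~Weiss \cite{Weiss} represents observation
operators; see Schnaubelt \cite{Sch} for time-varying systems and M.~Weiss and
G.~Weiss \cite{WW} for the use of that theory in deterministic LQ control. The
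Hilbert space form of the cost and the use of a Lyapunov equation are as in
\cite{SLY}. Inverting the mean state matrix to get local integrability of a gain
is a device of \cite{WSY,Mei}. The matrix inequality in Section~\ref{sec:proof}
is the classical dissipation inequality \cite{Willems,Molinari}. Deducing time
regularity of the value from the uncontrolled flow follows \cite{Tang,ZYM}.

Section~\ref{sec:form} sets up the problem, and Section~\ref{sec:gcl} discusses
admissible gains and states the theorem. Sections~\ref{sec:least} and
\ref{sec:bellman} construct the least-norm optimal controls and prove their time
consistency. Section~\ref{sec:proof} contains the proof of the theorem, and
Section~\ref{sec:end} some closing comments.

\section{Formulation}\label{sec:form}

Let $W$ be a one-dimensional Brownian motion on a complete probability space,
and let $\{\cF_t\}$ be its augmented natural filtration. We write $\Sym^n$ for
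the symmetric $n\times n$ matrices and $M^\dagger$ for the Moore--Penrose
pseudoinverse. The control space $\sU[s,T]$ is the Hilbert space of progressively
measurable $\R^m$-valued processes with
$\|u\|^2=\E\int_s^T|u|^2dt<\infty$. The set of initial pairs is
$\sD=[0,T]\times\R^n$. The state equation and the cost are
\begin{gather}
dX=(AX+Bu)\,dt+(CX+Du)\,dW\quad\text{on }[s,T],\qquad X(s)=x,\label{state}\\
J(s,x;u)=\E\Big[\int_s^Tf(t,X(t),u(t))\,dt+\lan GX(T),X(T)\ran\Big],\label{cost}
\end{gather}
where $f(t,x,v)=\lan Q(t)x,x\ran+2\lan S(t)x,v\ran+\lan R(t)v,v\ran$. As in
\cite{Mei}, the coefficients are deterministic matrices of the appropriate sizes,
$Q,R,G$ are symmetric, and
\begin{equation}\label{H}
A,Q\in L^1(0,T),\qquad B,C,S\in L^2(0,T),\qquad D,R\in L^\infty(0,T).
\end{equation}
These assumptions hold throughout. No sign condition is imposed.

\medskip
\noindent{\bf Problem (LQ).} Given $(s,x)\in\sD$, minimize $J(s,x;\cdot)$ over
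$\sU[s,T]$. The infimum is denoted by $V(s,x)$.

\begin{definition}[Open-Loop Solvability]
Problem (LQ) is \emph{open-loop solvable} if the infimum is attained for every
$(s,x)\in\sD$.
\end{definition}

For an absolutely continuous $\Pi:[a,b]\to\Sym^n$, where $[a,b]\subset[0,T]$, set
\begin{gather*}
N_\Pi=\dot\Pi+A^\top\Pi+\Pi A+C^\top\Pi C+Q,\qquad
L_\Pi=B^\top\Pi+D^\top\Pi C+S,\\
K_\Pi=R+D^\top\Pi D,\qquad
H_\Pi=\begin{pmatrix}N_\Pi&L_\Pi^\top\\ L_\Pi&K_\Pi\end{pmatrix}
\in L^1(a,b;\Sym^{n+m}).
\end{gather*}

\begin{definition}[$L^2$-Regular Solution]
Such a $\Pi$ is an \emph{$L^2$-regular solution} of the differential Riccati
equation on $[a,b]$ if $K_\Pi^\dagger L_\Pi\in L^2(a,b)$ and, almost everywhere,
\begin{equation}\label{DRE}
N_\Pi-L_\Pi^\top K_\Pi^\dagger L_\Pi=0,\qquad K_\Pi\ge0,\qquad
\Ran L_\Pi\subset\Ran K_\Pi .
\end{equation}
\end{definition}

We use three standard facts. First, \eqref{state} is well posed (cf.\
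\cite[Proposition 2.1]{SY}), also when $x$ is replaced by
$\xi\in L^2_{\cF_s}(\Omega;\R^n)$. Its unique continuous solution
$X=X(\cdot;s,\xi;u)$ satisfies
\begin{equation}\label{est}
\E\sup_{s\le t\le T}|X(t)|^2\le c\,(\E|\xi|^2+\|u\|^2),
\end{equation}
with $c$ independent of $s,\xi,u$. Hence \eqref{cost} defines a bounded
quadratic form $J(s,\xi;u)$ in $(\xi,u)$. Random initial states are only a tool:
solvability is assumed for deterministic ones alone.

Second, for $\Pi$ as above, $a\le s\le t\le b$ and $X=X(\cdot;s,x;u)$, It\^o's
formula gives
\begin{equation}\label{ito}
\E\Big[\int_s^tf(r,X,u)\,dr+\lan\Pi(t)X(t),X(t)\ran\Big]
=\lan\Pi(s)x,x\ran+\E\int_s^t\lan H_\Pi Z,Z\ran\,dr,
\quad Z=\binom Xu .
\end{equation}
The stochastic integral has mean zero by \eqref{est} and the
Burkholder--Davis--Gundy inequality.

Third, Lebesgue's differentiation theorem holds for Bochner integrable functions
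\cite[Chapter II]{DU}. Viewing $u\in\sU[s,T]$ as a function of time with values
in $L^2(\Omega;\R^m)$, we get
\begin{equation}\label{leb}
\lim_{h\downarrow0}\frac1h\int_t^{t+h}u(r)\,dr=u(t)
\quad\text{in }L^2(\Omega;\R^m),\qquad\text{for a.e. }t\in[s,T).
\end{equation}

\section{Generalized Closed-Loop Solvability}\label{sec:gcl}

The two definitions in this section are those of \cite{Mei}.

\begin{definition}[Admissible Closed-Loop Strategy]
A map $\Th:[0,T]\to\R^{m\times n}$ is \emph{admissible} if for every
$(s,x)\in\sD$ some $u\in\sU[s,T]$ satisfies
\begin{equation}\label{adm}
u(t)=\Th(t)X(t;s,x;u)\quad\text{a.s.,\quad for a.e. }t\in[s,T].
\end{equation}
\end{definition}

The following proposition corresponds to \cite[Propositions 3.2 and 3.3]{Mei}.
It shows in particular that $\Th$ is measurable, so by Fubini's theorem
\eqref{adm} is an identity in $\sU[s,T]$.

\begin{proposition}\label{prop}
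Let $\Th$ be admissible.

{\rm(1)} The interval $[0,T)$ is a disjoint union of at most countably many
intervals $[t_k,s_k)$ such that $\Th\in L^2(t_k,b)$ whenever $t_k<b<s_k$.

{\rm(2)} For each $(s,x)\in\sD$ the control in \eqref{adm} is unique. We denote
it by $u^\Th$.
\end{proposition}

\begin{proof}
Fix $s<T$. Choose controls $u_j$ satisfying \eqref{adm} for the basis vectors
$x=e_j$, with states $X_j$. Put $\Phi=(\E X_1,\dots,\E X_n)$ and
$\Lambda=(\E u_1,\dots,\E u_n)$. Then $\Lambda\in L^2(s,T)$ and
$\Lambda=\Th\Phi$ a.e., while $\Phi$ is continuous with $\Phi(s)=I$. Therefore
\begin{equation}\label{right}
\Th=\Lambda\Phi^{-1}\in L^2(s,s+\e_s)\qquad\text{for some }\e_s\in(0,T-s].
\end{equation}

(1) Call two points of $[0,T)$ equivalent if $\Th$ is measurable and square
integrable between them. Each class is an interval. By \eqref{right} it contains
its infimum and has no largest element, so it has the form $[t_k,s_k)$. Each
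class contains a rational number, so there are at most countably many.

(2) Let $X,X'$ be the states of two such controls, and let $\tau\in[s,T]$ be the
largest number such that $X=X'$ on $[s,\tau]$ a.s. Suppose $\tau<T$. On
$[\tau,\tau+\e_\tau]$ the difference $Y=X-X'$ solves
\[
dY=(A+B\Th)Y\,dt+(C+D\Th)Y\,dW,\qquad Y(\tau)=0,
\]
with $A+B\Th\in L^1$ and $C+D\Th\in L^2$. So $Y=0$ there, contrary to the choice
of $\tau$. Hence $X=X'$, and the controls agree by \eqref{adm}.
\end{proof}

\begin{definition}[Generalized Closed-Loop Solvability]
Problem (LQ) is \emph{generalized closed-loop solvable} if there is an admissible
$\Th$ such that $J(s,x;u^\Th)=V(s,x)$ for every $(s,x)\in\sD$.
\end{definition}

\begin{theorem}[Mei {\cite[Theorem 3.6]{Mei}}]\label{main}
Under \eqref{H}, Problem {\rm(LQ)} is open-loop solvable if and only if it is
generalized closed-loop solvable. When it is, the following hold.

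{\rm(1)} There is an admissible $\Th^*$ such that, at every $(s,x)\in\sD$,
$u^{\Th^*}$ is the optimal control of least norm. Moreover
$V(s,x)=\lan P(s)x,x\ran$ for a function $P:[0,T]\to\Sym^n$.

{\rm(2)} There is a partition of $[0,T)$ into at most countably many intervals
$[t_k,s_k)$ such that, whenever $t_k<b<s_k$, we have $\Th^*\in L^2(t_k,b)$, and
$P$ is absolutely continuous and an $L^2$-regular solution of \eqref{DRE} on
$[t_k,b]$.

{\rm(3)} At every $\tau\in(0,T]$, and in particular at each $s_k$, the left limit
$P(\tau^-)$ exists and $P(\tau^-)\le P(\tau)$. If $s<\tau$ and $\bar X$ is any
optimal trajectory from $(s,x)$, then
\[
\bar X(\tau)\in\Ker[P(\tau)-P(\tau^-)]\quad\text{a.s.}
\]
\end{theorem}

Generalized closed-loop solvability implies open-loop solvability by definition.
\emph{From now on we assume that Problem {\rm(LQ)} is open-loop solvable.}

\section{Least-Norm Optimal Controls}\label{sec:least}

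To restart an optimal trajectory at a later time, we must solve the problem from
a random state. An orthogonal expansion reduces this to deterministic states.

\begin{lemma}\label{least}
For each $t\in[0,T]$ there are $P(t)\in\Sym^n$ and an $\R^{m\times n}$-valued
process $U_t$, independent of $\cF_t$ and with columns in $\sU[t,T]$, such that
for all $\xi\in L^2_{\cF_t}(\Omega;\R^n)$,
\[
\min_{u\in\sU[t,T]}J(t,\xi;u)=\E\lan P(t)\xi,\xi\ran,
\]
and $U_t\xi$ is the unique minimizer of least norm.
\end{lemma}

\begin{proof}
For $x\in\R^n$ write
$J(t,x;u)=\lan M_2u,u\ran+2\lan M_1x,u\ran+\lan M_0x,x\ran$, with bounded
operators $M_i$ and $M_2$ self-adjoint. Since a minimizer exists, $M_2\ge0$, and
the minimizers are the solutions of $M_2u=-M_1x$. Exactly one of them is
orthogonal to $\Ker M_2$. It has smaller norm than all the others and is linear
in $x$; call it $U_tx$. Then $V(t,x)=J(t,x;U_tx)$ is a quadratic form
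$\lan P(t)x,x\ran$.

Let $\{\cG_r\}_{r\ge t}$ be the augmented filtration of $W(\cdot)-W(t)$, which is
independent of $\cF_t$. Let $\sV\subset\sU[t,T]$ be the closed subspace of
$\{\cG_r\}$-progressively measurable controls. Choose an orthonormal basis
$\eta_0=1,\eta_1,\dots$ of $L^2_{\cF_t}(\Omega;\R)$. By independence,
$\lan\eta_iv,\eta_jw\ran=\delta_{ij}\lan v,w\ran$ for $v,w\in\sV$. Since
$\cF_r=\cF_t\vee\cG_r$, the products $\eta_i\gamma$ with $\gamma\in L^2_{\cG_r}$
span a dense subspace of $L^2_{\cF_r}$. As step processes are dense,
$\sU[t,T]$ is the orthogonal sum of the spaces $\eta_i\sV$. So we can expand
\[
\xi=\sum_i\eta_ix_i\quad(x_i\in\R^n),\qquad u=\sum_i\eta_iu_i\quad(u_i\in\sV).
\]
The state of $(\eta_ix_i,\eta_iu_i)$ is $\eta_iX(\cdot;t,x_i;u_i)$, and
$X(\cdot;t,x_i;u_i)$ is $\{\cG_r\}$-adapted because the coefficients are
deterministic. Every cross term in the cost therefore has a factor
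$\E[\eta_i\eta_j]=0$. By continuity of $J$,
\begin{equation}\label{split}
J(t,\xi;u)=\sum_iJ(t,x_i;u_i),\qquad \|u\|^2=\sum_i\|u_i\|^2 .
\end{equation}

Apply this first to $\xi=x$ and $u=U_tx$. For $i\ge1$ we have $x_i=0$ and
$J(t,0;u_i)\ge0$. So $u_0$ is optimal at $(t,x)$ and $\|u_0\|\le\|u\|$, which
forces $U_tx=u_0\in\sV$. Thus $U_t$ is independent of $\cF_t$, and
$\xi\mapsto U_t\xi$ is a bounded operator into $\sU[t,T]$.

For general $\xi$, the control $U_t\xi=\sum_i\eta_iU_tx_i$ minimizes every term
of the first sum in \eqref{split}. The minimum is therefore
$\sum_i\lan P(t)x_i,x_i\ran=\E\lan P(t)\xi,\xi\ran$. Any minimizer $u$ must also
minimize every term. Hence $\|u_i\|\ge\|U_tx_i\|$ for all $i$, with equality only
if $u_i=U_tx_i$.
\end{proof}

\section{The Bellman Principle and Time Consistency}\label{sec:bellman}

For $(s,x)\in\sD$, $u\in\sU[s,T]$ and $X=X(\cdot;s,x;u)$, define
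\[
g(t)=\E\Big[\int_s^tf(r,X,u)\,dr+\lan P(t)X(t),X(t)\ran\Big],\qquad t\in[s,T].
\]

\begin{lemma}\label{bellman}
{\rm(1)} The function $g$ is nondecreasing. It is constant if $u$ is optimal.

{\rm(2)} If $u=U_sx$, then $u|_{[t,T]}=U_tX(t)$ in $\sU[t,T]$ for every
$t\in[s,T]$.
\end{lemma}

\begin{proof}
The control that follows $u$ on $[s,t)$ and $v\in\sU[t,T]$ afterwards has cost
and squared norm
\[
\E\int_s^tf(r,X,u)\,dr+J(t,X(t);v)\qquad\text{and}\qquad
\E\int_s^t|u|^2dr+\|v\|^2 .
\]
By Lemma~\ref{least}, $g(t)$ is the least cost among these controls. This family
shrinks as $t$ grows, so $g$ is nondecreasing. Since $g(s)=V(s,x)$ and
$g(T)=J(s,x;u)$, (1) follows.

Let $u=U_sx$. Its restriction to $[t,T]$ minimizes $J(t,X(t);\cdot)$, for
otherwise some $v$ would lower the cost. It has least norm among the minimizers,
for otherwise some $v$ would keep the cost and lower the norm. Now
Lemma~\ref{least} gives (2).
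\end{proof}

\begin{corollary}\label{left}
For every $\tau\in(0,T]$ the limit $P(\tau^-)$ exists, and $P(\tau^-)\le P(\tau)$.
\end{corollary}

\begin{proof}
Write $X(t;0,x;0)=\Psi(t)x$, and define linear maps on $\Sym^n$ by
\[
\cT_tY=\E[\Psi(t)^\top Y\Psi(t)],\qquad
\cL_tY=A(t)^\top Y+YA(t)+C(t)^\top YC(t).
\]
It\^o's formula gives $\dot\cT_t=\cT_t\cL_t$ and $\cT_0=\mathrm{id}$. This is a
linear ordinary differential equation with integrable coefficient, so $\cT_t$ is
invertible and $\cT_t^{-1}$ is continuous on $[0,T]$. By Lemma~\ref{bellman}(1)
with $s=0$ and $u=0$, the matrix $\cT_tP(t)+\int_0^t\cT_rQ(r)\,dr$ is
nondecreasing on $[0,T]$. It therefore has left limits, and so does $P$.

Now start from $(s,x)$ with $s<\tau$ and $u=0$, and take $\Pi\equiv P(\tau)$ in
\eqref{ito}. By \eqref{est},
\[
\lan P(s)x,x\ran=g(s)\le g(\tau)\le\lan P(\tau)x,x\ran+c|x|^2\int_s^\tau|N_\Pi|\,dr .
\]
Letting $s\uparrow\tau$ gives the inequality.
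\end{proof}

\section{Proof of the Main Theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(1) The formula for $V$ is in Lemma~\ref{least}. For $t<T$ and $0<h\le T-t$ put
\[
\Th_h(t)=\frac1h\,\E\int_t^{t+h}U_t(r)\,dr,\qquad
E_t=\Big\{y\in\R^n:\ \lim_{h\downarrow0}\Th_h(t)y\text{ exists}\Big\}.
\]
The set $E_t$ is a subspace, and the limit is linear on it. Let $\Th^*(t)$ be the
matrix that equals this limit on $E_t$ and vanishes on $E_t^\perp$, and put
$\Th^*(T)=0$. This definition involves no initial pair.

Fix $(s,x)\in\sD$, and let $u=U_sx$ have state $X$. By Lemma~\ref{bellman}(2) and
the independence of $U_t$ from $\cF_t$,
\[
\Th_h(t)X(t)=\E\Big[\frac1h\int_t^{t+h}u(r)\,dr\ \Big|\ \cF_t\Big].
\]
Take any $t$ at which \eqref{leb} holds. Since $u(t)$ is $\cF_t$-measurable,
\begin{equation}\label{conv}
\Th_h(t)X(t)\longrightarrow u(t)\quad\text{in }L^2(\Omega;\R^m)
\quad\text{as }h\downarrow0 .
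\end{equation}
Let $\Sigma=\E[X(t)X(t)^\top]$. Multiplying \eqref{conv} by $X(t)^\top$ and taking
expectations shows that $\Th_h(t)\Sigma$ converges, that is,
$\Ran\Sigma\subset E_t$. Also $X(t)\in\Ran\Sigma$ a.s., because
$\E\lan X(t),y\ran^2=0$ for $y\in\Ker\Sigma$. Hence $X(t)\in E_t$ a.s., and
$\Th_h(t)X(t)\to\Th^*(t)X(t)$ a.s. Comparing with \eqref{conv}, we obtain
\[
u(t)=\Th^*(t)X(t)\quad\text{a.s.,\quad for a.e. }t\in[s,T].
\]
So $\Th^*$ is admissible and $u^{\Th^*}=U_sx$. This proves (1) and the
equivalence.

\medskip
(2) Take the partition that Proposition~\ref{prop} gives for $\Th^*$. Let
$t_k=a<b<s_k$, so that $\Th^*\in L^2(a,b)$, and put $\Gamma=\binom{I}{\Th^*}$.
The Lyapunov equation $\Gamma^\top H_\Pi\Gamma=0$ reads
\begin{align*}
\dot\Pi&+(A+B\Th^*)^\top\Pi+\Pi(A+B\Th^*)+(C+D\Th^*)^\top\Pi(C+D\Th^*)\\
&+Q+S^\top\Th^*+(\Th^*)^\top S+(\Th^*)^\top R\Th^*=0 .
\end{align*}
It is linear with integrable coefficients, so it has an absolutely continuous
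solution $\Pi:[a,b]\to\Sym^n$ with $\Pi(b)=P(b)$. For $s\in[a,b]$ and $u=U_sx$ we
have $Z=\Gamma X$ by (1), and the last integral in \eqref{ito} vanishes. With
Lemma~\ref{bellman}(1) this gives
\[
\lan\Pi(s)x,x\ran=g(b)=g(s)=\lan P(s)x,x\ran .
\]
Thus $P=\Pi$ is absolutely continuous on $[a,b]$, and $\Gamma^\top H_P\Gamma=0$
a.e.

Next let $s\in[a,b)$ be a Lebesgue point of $H_P$, and let
$z=\binom xv\in\R^{n+m}$. Start from $(s,x)$ with the constant control $v$. Then
$r\mapsto\E[Z(r)Z(r)^\top]$ is continuous and equals $zz^\top$ at $r=s$. By
Lemma~\ref{bellman}(1) and \eqref{ito}, as $h\downarrow0$,
\[
0\le\frac{g(s+h)-g(s)}h
=\frac1h\int_s^{s+h}\tr\big(H_P(r)\,\E[Z(r)Z(r)^\top]\big)\,dr
\longrightarrow\lan H_P(s)z,z\ran .
\]
So $H_P\ge0$ a.e., and in particular $K_P\ge0$. Together with
$\Gamma^\top H_P\Gamma=0$, this yields $H_P\Gamma=0$, that is,
\[
L_P=-K_P\Th^*,\qquad N_P=-L_P^\top\Th^*\qquad\text{a.e. on }[a,b].
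\]
It follows that $\Ran L_P\subset\Ran K_P$ and
$L_P^\top K_P^\dagger L_P=(\Th^*)^\top K_P\Th^*=N_P$, which is \eqref{DRE}.
Finally $K_P^\dagger L_P=-K_P^\dagger K_P\Th^*$ lies in $L^2(a,b)$, because
$K_P^\dagger K_P$ is an orthogonal projection.

\medskip
(3) The first assertion is Corollary~\ref{left}. Along an optimal trajectory
$\bar X$ the function $g$ is constant. Since $\bar X$ is continuous in mean
square,
\[
0=g(\tau)-\lim_{t\uparrow\tau}g(t)
=\E\big\lan[P(\tau)-P(\tau^-)]\bar X(\tau),\bar X(\tau)\big\ran .
\]
The matrix in brackets is positive semidefinite, so it annihilates
$\bar X(\tau)$ a.s.
\end{proof}

\begin{remark}
The convention on $E_t^\perp$ matters only on a null set of times. Indeed, let
$\Phi$ be the mean state matrix in the proof of Proposition~\ref{prop}, with
$\Th=\Th^*$ and $s=t_k$. It solves $\dot\Phi=(A+B\Th^*)\Phi$, so it is invertible
on $[t_k,s_k)$. The proof of (1) shows that its columns lie in $E_t$ for a.e.\
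$t$. Hence $E_t=\R^n$ for a.e.\ $t\in[0,T)$, which is \eqref{formula}.
\end{remark}

\section{Concluding Remarks}\label{sec:end}

The construction of $\Th^*$ uses only three properties of the controls $U_tx$:
they are linear in $x$, independent of $\cF_t$, and time consistent. Any family
of square-integrable controls with these properties is generated by an
admissible gain, by the same argument. Selecting the optimal controls of least
norm is a convenient way to obtain such a family.

Regularization has a separate use, since it approximates the optimal feedback by
square-integrable gains \cite{WSY,Mei}. Those approximation results are not part
of Theorem~\ref{main}, and we have not reproved them. Nor have we treated the
non-homogeneous problems covered in \cite{WSY}.

\end{document}
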